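\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\dv}{div}

\title{\bfseries Sharp rates for averaging local eigenspace estimators in distributed PCA with finitely many moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Bao and Zhang [arXiv:2010.06851] adapted the distributed principal component analysis (PCA) of Fan et al. [\emph{Annals of Statistics} \textbf{47} (2019) 3009--3031] to heavy tails by changing the estimator computed on each server. They asked whether the six moments they need for asymmetric data can be reduced to four. We determine how much a change of the local estimator can achieve. Each of $m$ servers holds $n$ observations in $\mathbb{R}^d$ and sends a projector of rank $K\le d/2$, and the center averages the projectors. Suppose that the marginals have bounded $p$-th moments with $p\ge4$, the eigengap is bounded below, and $n\ge d^{1+\delta}$ is large. Over all local estimators whose mean is within $1/4$ of the true projector in spectral norm, the minimax error has exact order
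\[
\sqrt{Kd/(mn)}+\sqrt K\,\big(\sqrt{Kd}/n\big)^{p/2-1}.
\]
Such schemes can therefore attain the pooled rate if and only if $m\lesssim n/K$ under four moments, and if and only if $m\lesssim n^3/(K^2d)$ under six. The guarantee of Fan et al. for asymmetric sub-Gaussian data stops at $m\asymp n/d$. Our lower bound extends to every estimator on which one observation has influence $O(1/m)$. We also find the rate for $2<p<4$ under a stronger condition on $n$, and show that six moments are necessary for the guarantee of Li, Bao and Zhang at their truncation level.
\end{abstract}

\section{\textbf{Introduction}}

The accuracy of principal component analysis (PCA) depends on the covariance estimator behind it, and the sample covariance matrix is a poor choice when the data have only a few moments. Minsker (2018)\cite{minsker} and Ke et al. (2019)\cite{ke} obtained exponential deviation bounds by shrinking or truncating long observations. Abdalla and Zhivotovskiy (2022)\cite{az} and Oliveira and Rico (2024)\cite{or} later recovered the Gaussian rate under bounded kurtosis. Truncation can introduce a bias as large as the random error. This is harmless for a single estimate, but it matters when many estimates are averaged.

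Averaging is the basis of one-round distributed PCA. In the algorithm of Fan et al. (2019)\cite{fan}, each of $m$ servers computes the top $K$ sample eigenvectors of its $n$ observations in $\mathbb{R}^d$. The center averages the corresponding projectors and returns the top $K$ eigenspace of the average. For sub-Gaussian data with a bounded covariance and a fixed eigengap, this attains the pooled rate $\sqrt{Kd/N}$, where $N=mn$, when $m\lesssim n/d$. The restriction on $m$ disappears under symmetric innovation, that is, when changing the sign of any principal coordinate preserves the law. Garber, Shamir and Srebro (2017)\cite{gss} and Charisopoulos, Benson and Damle (2021)\cite{cbd} averaged aligned eigenvectors instead. The former showed that averaged sample eigenvectors can retain an error of order $1/n$. Chen et al. (2022)\cite{chen} and Z. Li et al. (2025)\cite{few} improved on one-round averaging through further rounds of communication.

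For heavy tails, Li, Bao and Zhang (2020)\cite{lbz} kept the aggregation step of \cite{fan} and used a truncated covariance matrix on each server. They obtained an $N^{-1/2}$ rate under four moments and symmetric innovation, or under six moments when $m$ is at most a dimension-dependent multiple of $n$. Their experiments suggested that four moments may suffice without symmetry, and they left this open. He, Liu and Wang (2022)\cite{he} used Kendall's tau matrix for elliptical data. W. Li et al. (2025)\cite{debias} proved consistency of a debiased method in a spiked model with independent innovations and six moments. Each of these works analyzes a particular local estimator. We know of no earlier result that optimizes over the local estimator.

We carry out this optimization for distributions with bounded $p$-th marginal moments and a fixed eigengap, with $K\le d/2$. The local estimators may be arbitrary, provided that the expected average of their projectors is within $1/4$ of the true projector in spectral norm. This is the condition on which the analyses in \cite{fan,lbz} rest. For $p\ge4$ and large $n\ge d^{1+\delta}$, the best worst-case error is of order
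\[
\sqrt{\frac{Kd}{N}}+\sqrt K\left(\frac{\sqrt{Kd}}{n}\right)^{p/2-1},
\]
with no logarithmic gap. For $2<p<4$ and large $n\ge d^{(1+\delta)p/(2p-4)}$, the first term becomes $\sqrt K(d/N)^{1-2/p}$ and the second is unchanged.

The question of \cite{lbz} thus has two answers. At their truncation level four moments are not enough: in the worst case, no number of servers improves on the single-server rate. With a different local estimator four moments are enough for up to order $n/K$ servers, and no local estimator in our class can go further.

The second term has a simple interpretation. An observation whose coordinates have size $s$ ought to move the estimate by about $s^2\sqrt{Kd}/N$ in spectral norm, whereas one server can move it by only $O(1/m)$. Observations with $s^2\gg n/\sqrt{Kd}$ therefore receive too little weight, although they can contribute $s^{2-p}$ to the covariance. To make this rigorous we use the integration by parts behind the van Trees inequality (Gill and Levit (1995)\cite{gl}) and the score attack (Cai, Wang and Zhang (2023)\cite{cwz}). The closest use of this idea that we know is by Kamath et al. (2023)\cite{kamath}, who combine it with rare large values to show that private mean estimators must be biased.

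The upper bound needs a random projector whose \emph{mean} has nearly the correct top eigenspace. We first build a nearly unbiased matrix estimator by evaluating multilinear expressions on independent subsamples, a device used for smooth functionals by Koltchinskii and Li (2023)\cite{kl}. This matrix is not a projector, and rounding it could restore the bias. Our main new tool, Lemma \ref{lem:round}, is a rounding procedure that nearly preserves the relevant block of the mean.

Section \ref{sec:not} fixes the model, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:main} states the results, whose limitations are discussed in Section \ref{sec:disc}. The proofs are collected in Appendix A.

\section{\textbf{Notation and definitions}}\label{sec:not}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. An inequality written with $\|\cdot\|$ holds for each of the two matrix norms. We put $A\circ B=(AB+BA)/2$. Throughout, $1\le K\le d/2$, and a \emph{projector} is an orthogonal projector of rank $K$. For symmetric $A$, let $\Top(A)$ be the projector onto its top $K$ eigenvectors, with ties broken by a fixed measurable rule.

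Fix $p>2$, $R\ge4\sqrt p$ and $\delta>0$, and let $\alpha=\min(p/2,2)$. The constants $c,C,n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,R,\delta$.

\begin{definition}
The class $\cP_p$ consists of the laws of mean-zero vectors $X\in\mathbb{R}^d$ such that $\E|\langle X,u\rangle|^p\le R^p$ for all unit vectors $u$, and whose covariance $\Sigma$ satisfies $\lambda_K(\Sigma)-\lambda_{K+1}(\Sigma)\ge1$. We write $P=\Top(\Sigma)$. For a projector $\widetilde P$ computed from $N$ i.i.d. observations, possibly with randomization,
\[
\Risk(\widetilde P)=\sup_{\cP_p}\big(\E\|\widetilde P-P\|_F^2\big)^{1/2}.
\]
\end{definition}

The loss is the distance $\rho$ of \cite{fan,lbz}.

\begin{definition}
In an averaging scheme, server $\ell$ sends a projector $\Pi^{(\ell)}$, which may be any measurable function of its $n$ observations and its private randomness. The center returns $\widetilde P=\Top(\widetilde\Sigma)$, where $\widetilde\Sigma=m^{-1}\sum_{\ell}\Pi^{(\ell)}$. The scheme is regular if $\Sigma^*=\E\widetilde\Sigma$ satisfies $\|\Sigma^*-P\|_2\le1/4$ for every law in $\cP_p$.
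\end{definition}

The local rules may differ between servers and may depend on $m$.

\begin{definition}
Let $\widetilde P^{i,x}$ be the value of $\widetilde P$ when the $i$-th observation is replaced by $x$ and everything else is kept. The influence of $\widetilde P$ is
\[
\sup_{\cP_p}\ \frac1N\sum_{i=1}^N\ \sup_{x\in\mathbb{R}^d}\E\|\widetilde P^{i,x}-\widetilde P\|_2 .
\]
\end{definition}

Every estimator has influence at most $1$. The truncated covariance matrix of \cite{ke,lbz}, computed from $b$ observations, is
\[
\widehat\Sigma(\tau)=\frac1b\sum_{i=1}^b\min\big(1,\tau/\|X_i\|_2^2\big)X_iX_i^T .
\]
Our rates are expressed through
\[
r=\left(\frac dN\right)^{1-1/\alpha}+\left(\frac{\sqrt{Kd}}{n}\right)^{p/2-1}.
\]
The upper bound requires, for a sufficiently large $n_0$, that
\begin{equation}\label{eq:n}
n\ge\max\big\{n_0,\ d^{(1+\delta)\alpha/(2\alpha-2)}\big\}.
\end{equation}
The exponent of $d$ is always at least $1+\delta$, with equality when $p\ge4$.

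\section{\textbf{Debiased distributed PCA algorithm}}\label{sec:alg}

We use the following constants, which are not optimized:
\[
c_0=\frac1{100},\quad \delta_1=\frac{(\alpha-1)\delta}{2\alpha(1+\delta)},\quad
\vartheta=\frac{c_0\delta_1}{64(p+3)},\quad J=\lceil p/\delta_1\rceil,\quad L=\lceil p\log_2n\rceil .
\]
The local estimator has three ingredients.

\emph{Pilot.} From $\lfloor n/4\rfloor$ observations compute $\widehat\Sigma=\widehat\Sigma(\tau)$ with $\tau=d(n/d)^{1/\alpha}$. Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d$ be its eigenvalues and let $P_0=\Top(\widehat\Sigma)$. Define
\[
\cL_1(A)=(I-P_0)A(I-P_0)-P_0AP_0 .
\]
In the eigenbasis of $\widehat\Sigma$, define $\cL_2(A)_{ij}=-A_{ij}/(\widehat\lambda_i-\widehat\lambda_j)$ if exactly one of $i,j$ is at most $K$, and $\cL_2(A)_{ij}=0$ otherwise.

\emph{Clipped product.} Given a symmetric matrix $Z$ and a block of $b$ unused observations, let
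\[
S=\frac1b\sum_{i=1}^bX_iX_i^TZ\,\mathbf 1\big\{\|X_i\|_2\|ZX_i\|_2\le t_b\sqrt{Kd}\big\},\qquad
t_b=\min\Big\{\frac{\vartheta b}{\sqrt{Kd}},\Big(\frac Nd\Big)^{1/\alpha}\Big\}.
\]
Set $\cA(Z)=S$ if $\|S-\widehat\Sigma Z\|_2\le c_0/16$, and $\cA(Z)=\widehat\Sigma Z$ otherwise. This estimates $\Sigma Z$. For $Z$ near $P$ the clipped quantity has scale $\sqrt{Kd}$, whereas $\|X\|_2^2$ has scale $d$.

\emph{Debiased matrix.} The target solves $P^2=P$ and $\Sigma P=P\Sigma$. We apply Newton's method to these equations, with the derivative frozen at the pilot. An estimate of depth $0$ is $P_0$. An estimate of depth $j+1$ is
\begin{equation}\label{eq:newton}
Z+\cL_1(U_1\circ U_2-Z)+\cL_2\big(\cA(Z)-\cA(Z)^T\big),\qquad Z=\frac{U_1+U_2}2 ,
\end{equation}
where $U_1,U_2$ are estimates of depth $j$ built from disjoint blocks, and $\cA$ uses one further block. An estimate of depth $J$ needs $2^J-1$ blocks. We denote it by $M(n')$ when the blocks have size $b=\lfloor n'/2^J\rfloor$.

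\begin{algorithm}[h]
\caption{Debiased Distributed PCA}\label{alg}
\KwIn{$n$ observations on each of $m$ servers, and the parameters $K,p,\delta$.}
\For{$\ell=1,\dots,m$}{
Compute the pilot. If $\widehat\lambda_K-\widehat\lambda_{K+1}<1/2$, send $P_0$ and skip the remaining local steps\;
Compute $Y_0=M(n/4)$ from unused data. Set $\Pi_0=\Top(Y_0)$ and $D_0=\Pi_0-Y_0$\;
\For{$j=1,\dots,L$}{
Compute two copies $M_j,M_j'$ of $M(n/(8j^2))$ from disjoint unused data\;
$Y_j=\Pi_{j-1}-(I-M_j)D_{j-1}M_j'-M_j'D_{j-1}(I-M_j)$\;
$\Pi_j=\Top(Y_j)$ and $D_j=\Pi_j-Y_j$\;
}
Send $\Pi^{(\ell)}=\Pi_L$ as $K$ orthonormal vectors\;
}
\KwOut{$\widetilde P=\Top\big(m^{-1}\sum_\ell\Pi^{(\ell)}\big)$.}
\end{algorithm}

Algorithm \ref{alg} uses at most $n/2+(n/4)\sum_jj^{-2}<n$ observations per server and runs in polynomial time. Its message format and its central step are those of \cite{fan,lbz}.

\section{\textbf{Main results}}\label{sec:main}

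\subsection{\textbf{Lower bounds}}

The first result places no restriction on communication.

\begin{theorem}\label{thm:low}
Let $N\ge d$ and $\iota>0$. Every estimator with influence at most $\iota$ satisfies
\[
\Risk(\widetilde P)\ge c\sqrt K\left[\left(\frac dN\right)^{1-1/\alpha}+\min\left\{1,\frac{\sqrt{Kd}}{N\iota}\right\}^{p/2-1}\right].
\]
\end{theorem}

The next lemma connects it with distributed PCA.

\begin{lemma}\label{lem:infl}
A regular averaging scheme has influence at most $12/m+2de^{-m/150}$.
\end{lemma}

\begin{remark}
The laws used for Theorem \ref{thm:low} are mixtures of at most two centered Gaussians. Hence the central symmetry $X\stackrel d=-X$ does not remove the second term. The theorem also covers averaging of orthonormal frames aligned to the first server, as in \cite{gss,cbd}, whenever the smallest singular value of the average is bounded below with probability $1-O(1/m)$ uniformly on $\cP_p$. Indeed, the first server holds a fraction $1/m$ of the data, and any other server moves the average by at most $2/m$.
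\end{remark}

A larger bound holds for the truncated covariance matrix at the usual truncation level, whatever the center does.

\begin{theorem}\label{thm:trunc}
Fix $\tau>0$. If $\widetilde P$ depends on the data only through the $m$ local matrices $\widehat\Sigma(\tau)$, then for all $m$ and $n$,
\[
\Risk(\widetilde P)\ge c\sqrt K\,\min\{1,d/\tau\}^{p/2-1}.
\]
\end{theorem}

\begin{remark}
Theorem 3 of \cite{lbz} takes $\tau\asymp\sigma\sqrt n$, where $\sigma^2=\|\E\|X\|_2^2XX^T\|_2$. For $p\ge4$, both laws in our proof have $\sigma^2\asymp d$, so $\tau=\sqrt{dn}$ is such a choice. For $n\ge d$ the bound is then $c\sqrt K(d/n)^{(p-2)/4}$. At $p=4$ this is the single-server rate. For fixed $d$ and $m\asymp n$, it is of larger order than $N^{-1/2}$ whenever $4\le p<6$. Thus, as a bound uniform over a moment class, that theorem needs all six moments.
\end{remark}

\subsection{\textbf{A matching upper bound}}

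We first analyze one server, whose law belongs to $\cP_p$. Put $\kappa=C_0(d/n)^{1-1/\alpha}\log n$ for a sufficiently large constant $C_0$, and let $\mathcal G=\{\|\widehat\Sigma-\Sigma\|_2\le\kappa\}$. In the next two lemmas, expectations are conditional on a pilot in $\mathcal G$.

\begin{lemma}\label{lem:clip}
Assume \eqref{eq:n}. Then $\PP(\mathcal G^c)\le n^{-p}$. Let $n/\log^3n\le b\le n$, and let $Z$ be a fixed symmetric matrix with $\|Z\|_2\le2$ and $\|Z\|_F\le2\sqrt K$. Put $r_b=(n/b)^pr$. On $\mathcal G$, the error $\Omega=\cA(Z)-\Sigma Z$ satisfies
\[
\|\Omega\|_2\le \frac{c_0}8,\quad \|\E\Omega\|_2\le Cr_b,\quad \|\E\Omega\|_F\le C\sqrt Kr_b,\quad \E\|\Omega\|_F^2\le CKm\,r_b^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:M}
Assume \eqref{eq:n}, and let $n/(8L^2)\le n'\le n$. On $\mathcal G$, the matrix $M=M(n')$ is symmetric and satisfies
\[
\|M-P\|_2\le c_0,\quad \|\E M-P\|_F\le C\Big(\frac n{n'}\Big)^p\sqrt K\,r,\quad \E\|M-P\|_F^2\le C\Big(\frac n{n'}\Big)^{2p}Km\,r^2 .
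\]
\end{lemma}

It remains to turn $M$ into a projector. Since $P$ is an extreme point of the convex hull of the projectors, a nonconstant random projector cannot have mean $P$. However, the center only needs the mean to have a small off-diagonal part, where this part is defined by
\[
T(A)=(I-P)AP+PA(I-P).
\]
The inner loop of Algorithm \ref{alg} estimates the off-diagonal part of each rounding error from fresh data, subtracts it, and rounds again.

\begin{lemma}\label{lem:round}
Let $Y_0,M_1,M_1',\dots,M_L,M_L'$ be any independent symmetric random matrices that lie within $c_0$ of $P$ in spectral norm almost surely. Suppose that $\|\E M_j-P\|_F\le\gamma_j$ and $\|\E M_j'-P\|_F\le\gamma_j$. Then the recursion in Algorithm \ref{alg} gives $\|\Pi_L-P\|\le4\|Y_0-P\|$ almost surely, and
\[
\|T(\E\Pi_L)\|_F\le\|\E Y_0-P\|_F+\sum_{j=1}^L2^{-j}\gamma_j+2^{-L}\sqrt d .
\]
\end{lemma}

As in \cite{lbz}, the resulting bound allows the servers to have different distributions.

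\begin{theorem}\label{thm:up}
Assume \eqref{eq:n}. Suppose that the servers are independent, that each has an i.i.d. sample from a law in $\cP_p$, and that these laws share the same $P$. Then, for every $m\ge1$, Algorithm \ref{alg} satisfies $\|\Sigma^*-P\|_2\le1/4$ and
\[
\big(\E\|\widetilde P-P\|_F^2\big)^{1/2}\le C\sqrt K\,r .
\]
\end{theorem}

\subsection{\textbf{The maximal number of servers}}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:n}. For every $m\ge1$, the infimum of $\Risk(\widetilde P)$ over regular averaging schemes is of order
\[
\sqrt K\left[\left(\frac dN\right)^{1-1/\alpha}+\left(\frac{\sqrt{Kd}}{n}\right)^{p/2-1}\right].
\]
The first term alone is the minimax rate for the pooled sample. Regular averaging schemes can attain that rate if and only if $m\lesssim m^*$, where
\[
m^*=\frac dn\left(\frac n{\sqrt{Kd}}\right)^{\max(p/2,\;p-2)} .
\]
In particular, $m^*=n/K$ for $p=4$ and $m^*=n^3/(K^2d)$ for $p=6$.
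\end{theorem}

\begin{remark}
Consider laws in $\cP_6$ whose covariance eigenvalues are all of constant order. The quantities $\bar d$ and $\sigma^2$ of \cite{lbz} are then both of order $d$. Their Theorem 3 gives the error $d\sqrt{Kd/N}$ for $m\lesssim n/d^3$, while Theorem \ref{thm:up} gives $\sqrt{Kd/N}$ for $m\lesssim n^3/(K^2d)$. Their bound is in the stronger $\psi_1$ norm. Ours also holds in that norm when $p\ge4$ and $m\ge n/d$, as shown at the end of the proof of Theorem \ref{thm:up}.
\end{remark}

\section{\textbf{Discussion}}\label{sec:disc}

Under \eqref{eq:n}, Theorem \ref{thm:exact} gives the exact limit of improving distributed PCA by substituting a better local estimator into a regular averaging scheme. It is not a lower bound for all one-round protocols. A center that lets one server move the estimate by much more than $1/m$ is not subject to it. This can happen when the messages have unbounded size, or when $\Sigma^*$ has a very small eigengap.

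We have not determined the rate when \eqref{eq:n} fails, nor its dependence on $R$ or on the effective rank. The constant $n_0$ produced by the proof is large. Algorithm \ref{alg} serves to show that the lower bound is attained, and we have not tested it numerically.

\appendix
\section{\textbf{Appendix}}

We use four standard facts. First, Minkowski's inequality in $L^{p/2}$ gives, for laws in $\cP_p$ and any matrix $A$,
\begin{equation}\label{eq:mom}
(\E\|AX\|_2^p)^{1/p}\le R\|A\|_F .
\end{equation}
Second, the Weyl and Hoffman--Wielandt inequalities give, for symmetric $A$ and any projector $\Pi$,
\begin{equation}\label{eq:near}
\|A-\Top(A)\|\le\|A-\Pi\| .
\end{equation}
Third, the Davis--Kahan theorem (see Yu, Wang and Samworth (2015)\cite{yws}) gives, for symmetric $A,B$,
\begin{equation}\label{eq:dk}
\|\Top(B)-\Top(A)\|\le\frac{3\|B-A\|}{\lambda_K(A)-\lambda_{K+1}(A)} .
\end{equation}
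Fourth, let $B_i$ be independent centered $d\times d$ matrices with $\|B_i\|_2\le\beta$. Suppose that $\sum_i\E B_iB_i^T$ and $\sum_i\E B_i^TB_i$ have spectral norm at most $v$. The matrix Bennett and Bernstein inequalities (Tropp (2012)\cite{tropp}, Theorem 6.1, applied to the Hermitian dilation) give
\begin{equation}\label{eq:ben}
\PP\Big(\Big\|\sum_iB_i\Big\|_2\ge t\Big)\le2d\min\left\{\Big(\frac{ev}{\beta t}\Big)^{t/\beta},\ \exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big)\right\}.
\end{equation}

\subsection{\textbf{Proof of Theorem \ref{thm:low}}}
\begin{proof}
Write $\mathcal R=\Risk(\widetilde P)$ and $d'=d-K$, so that $K\le d'$ and $d\le2d'$. The subscript $21$ denotes the lower-left $d'\times K$ block of a matrix.

\emph{Step 1: a family of laws.} Fix $s\ge1$ and $a\in(0,1]$. Put
\[
\eta=s^{-p},\qquad h=a\eta s^2\le1,\qquad \mu=1-\eta+\eta s^2\in[1,2].
\]
Let $\zeta\sim\mathrm{Bernoulli}(\eta)$, $\xi\sim N(0,I_K)$ and $g\sim N(0,I_{d'})$ be independent. For $W\in\mathbb{R}^{d'\times K}$, set
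\[
X=s^\zeta\begin{pmatrix}2\xi\\ a\zeta W\xi+g\end{pmatrix},\qquad\text{so that}\qquad
\Sigma=\begin{pmatrix}4\mu I&2hW^T\\2hW&\mu I+ahWW^T\end{pmatrix}.
\]
Suppose that $\|W\|_2\le1$. Given $\zeta$, each unit marginal of $s^{-\zeta}X$ is centered Gaussian with variance at most $6$. Since $\E s^{p\zeta}\le2$, the marginals of $X$ have $L^p$ norm at most $\sqrt{12p}\le R$. By interlacing, $\lambda_K\ge4\mu$ and $\lambda_{K+1}\le\mu+1$. Hence the law belongs to $\cP_p$.

The singular value decomposition of $W$ splits $\Sigma$ into $K$ blocks of size two and a multiple of the identity. It shows that $P_{21}$ is obtained from $W$ by replacing each singular value $w$ by
\[
\frac{2hw}{\sqrt{(3\mu-ahw^2)^2+16h^2w^2}}=\frac{2h}{3\mu}w+O(h^2).
\]
Let $f(W)=\E_W\widetilde P_{21}$ and $u(W)=\frac{2h}{3\mu}W-f(W)$. Then, for an absolute constant $C_1$,
\begin{equation}\label{eq:u}
\|u(W)\|_F\le\mathcal R+C_1h^2\sqrt K\qquad\text{whenever }\|W\|_2\le1 .
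\end{equation}

\emph{Step 2: upper bounds on the divergence.} Regard $\widetilde P$ as a bounded function of the triples $(\zeta_i,\xi_i,a\zeta_iW\xi_i+g_i)$ and of its auxiliary randomness. The score of the $i$-th triple with respect to $W$ is $a\zeta_ig_i\xi_i^T$. Differentiation under the integral shows that $f$ is smooth and
\begin{equation}\label{eq:div}
\dv f(W):=\sum_{j,k}\frac{\partial f_{jk}}{\partial W_{jk}}=a\sum_{i=1}^N\E_W\big[\zeta_i\,g_i^T\widetilde P_{21}\xi_i\big].
\end{equation}
Let $\mathcal D=\sup_{\|W\|_2\le1}|\dv f(W)|$. The total score has mean zero and expected squared Frobenius norm $Na^2\eta d'K$. Subtracting $P_{21}$ from $\widetilde P_{21}$ in \eqref{eq:div} and applying Cauchy--Schwarz gives
\[
\mathcal D\le\mathcal R\sqrt{Na^2\eta d'K}.
\]
Next, let $\widetilde P^{(i)}$ be the estimate with $X_i$ replaced by an independent copy. It is independent of $(\zeta_i,\xi_i,g_i)$, so it may be subtracted from $\widetilde P$ in the $i$-th term of \eqref{eq:div}. Conditioning on $(\zeta_i,\xi_i,g_i)$ and using the definition of influence gives
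\[
\mathcal D\le aN\iota\,\E\big[\zeta\|g\|_2\|\xi\|_2\big]\le N\iota\,hs^{-2}\sqrt{d'K}.
\]
Consequently,
\begin{equation}\label{eq:Dup}
\mathcal D\le2d'\sqrt K\,\mathcal R+\frac{hd'K}8\qquad\text{if either}\quad Na^2\eta\le d\quad\text{or}\quad s^2\ge\frac{12N\iota}{\sqrt{Kd}} .
\end{equation}

\emph{Step 3: a lower bound on the divergence.} Let $W$ have independent $N(0,1/(64d'))$ entries. Then $\E\|W\|_2\le(\sqrt{d'}+\sqrt K)/(8\sqrt{d'})\le1/4$ and $\E\|W\|_F\le\sqrt K/8$. The function $\chi(W)=(1-\|W\|_2)_+$ is $1$-Lipschitz in Frobenius norm, vanishes for $\|W\|_2\ge1$, and satisfies $3/4\le\E\chi\le1$. Gaussian integration by parts and \eqref{eq:u} yield
\[
\frac{hd'K}4-\mathcal D\le\E[\chi\dv u]=\E\big\langle u,\ 64d'\chi W-\nabla\chi\big\rangle\le9d'\sqrt K\,\big(\mathcal R+C_1h^2\sqrt K\big).
\]
Under either condition in \eqref{eq:Dup}, it follows that $11\mathcal R\ge\sqrt K(h/8-9C_1h^2)$. Thus there is an absolute constant $h_0\in(0,1]$ such that $\mathcal R\ge\sqrt Kh/176$ whenever $h\le h_0$ and one of those conditions holds.

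\emph{Step 4: choice of parameters.} The choices $(s,a)=(1,h_0\sqrt{d/N})$ and $(s,a)=((N/d)^{1/p},h_0)$ satisfy the first condition. They give $h=h_0\sqrt{d/N}$ and $h=h_0(d/N)^{1-2/p}$, the larger of which is $h_0(d/N)^{1-1/\alpha}$. The choice $a=h_0$, $s^2=\max\{1,12N\iota/\sqrt{Kd}\}$ satisfies the second condition and gives $h=h_0s^{2-p}$. Taking the best of the three choices proves the theorem.
\end{proof}

\subsection{\textbf{Proof of Lemma \ref{lem:infl}}}
\begin{proof}
Apply \eqref{eq:ben} to $(\Pi^{(\ell)}-\E\Pi^{(\ell)})/m$ with $\beta=v=1/m$. With probability at least $1-2de^{-m/150}$ we have $\|\widetilde\Sigma-\Sigma^*\|_2\le1/8$. On this event $\|\widetilde\Sigma-P\|_2\le3/8$, so $\widetilde\Sigma$ has eigengap at least $1/4$. Replacing one observation changes one projector, and hence changes $\widetilde\Sigma$ by at most $1/m$ in spectral norm. By \eqref{eq:dk}, the output moves by at most $12/m$. On the complementary event it moves by at most $1$.
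\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:trunc}}}
\begin{proof}
Let $s^2=\max(4,\tau/d)$, $\eta=s^{-p}\le1/4$ and $\nu=\eta s^2\le1$. Let $\xi,\xi'\in\mathbb{R}^K$ and $\xi''\in\mathbb{R}^{d-2K}$ consist of independent random signs. For $j=1,2$, let $F_j$ be the law of
\[
X=\begin{cases}(2\xi,\xi',\xi'')&\text{with probability }1-\eta,\\ js\,(\xi,\xi,\xi'')&\text{with probability }\eta.\end{cases}
\]
By Khintchine's inequality, the unit marginals have $L^p$ norm at most $(2^p+8^{p/2})^{1/p}\sqrt p\le R$. The covariance consists of $K$ copies of the block
\[
\begin{pmatrix}4(1-\eta)+j^2\nu&j^2\nu\\ j^2\nu&1-\eta+j^2\nu\end{pmatrix}
\]
together with $(1-\eta+j^2\nu)I_{d-2K}$. Its eigengap is at least $3(1-\eta)$, so $F_j\in\cP_p$.

The top eigenvector of each block has angle $\phi_j\in(0,\pi/4)$, where $\tan2\phi_j=2j^2\nu/(3(1-\eta))$. The two targets are therefore at Frobenius distance $\sqrt{2K}\sin(\phi_2-\phi_1)\ge c\sqrt K\nu$.

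In the second case of the definition, $\|X\|_2^2=j^2s^2d\ge\tau$, so the truncated summand does not depend on $j$. Hence $\widetilde P$ has the same law under $F_1$ and $F_2$. The triangle inequality completes the proof.
\end{proof}

\subsection{\textbf{Proof of Lemma \ref{lem:clip}}}
\begin{proof}
Condition \eqref{eq:n} and the definition of $r$ imply
\begin{equation}\label{eq:small}
\kappa+r+d^{\alpha/2}n^{1-\alpha}\le Cn^{-2\delta_1}\log n,\qquad r\ge n^{1-p/2}.
\end{equation}
By increasing $n_0$, we may make any of the three terms on the left smaller than $n^{-\delta_1}$, even after multiplication by a fixed constant and a fixed power of $\log n$.

\emph{The pilot.} Put $\epsilon=(d/n)^{1-1/\alpha}=\tau/n$. For unit $u$, H\"older's inequality and \eqref{eq:mom} give $\E\|X\|_2^{2\alpha-2}\langle X,u\rangle^2\le Cd^{\alpha-1}$. Therefore
\[
\|\E\widehat\Sigma-\Sigma\|_2\le C(d/\tau)^{\alpha-1}=C\epsilon .
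\]
Moreover, \eqref{eq:ben} applies to $\widehat\Sigma-\E\widehat\Sigma$ with $\beta=C\epsilon$ and $v=C\tau^{2-\alpha}d^{\alpha-1}/n=C\epsilon^2$. Its second bound gives $\PP(\mathcal G^c)\le n^{-p}$ for large $C_0$.

\emph{Bias and variance of $S$.} Let $q=p/2$ and $G=XX^TZ$. Both norms of $G$ equal $\|X\|_2\|ZX\|_2$. By \eqref{eq:mom}, $\E\|G\|_F^q\le C(Kd)^{q/2}$, so a summand is discarded with probability at most $Ct_b^{-q}$.

If $\|U\|_F=1$, then $\langle G,U\rangle=\langle U^TX,ZX\rangle$ has $L^q$ norm at most $C\sqrt K$. If $u,u'$ are unit vectors, then $u^TGu'=\langle X,u\rangle\langle X,Zu'\rangle$ has $L^q$ norm at most $C$. H\"older's inequality now gives
\[
\|\E S-\Sigma Z\|_F\le C\sqrt K\,t_b^{1-q},\qquad\|\E S-\Sigma Z\|_2\le Ct_b^{1-q}.
\]
Here $t_b^{1-q}\le Cr_b$, because $q\ge\alpha$. Using the $\alpha$-th moment of $\|G\|_F$, we also obtain
\[
\E\|S-\E S\|_F^2\le\frac{CKd}b\,t_b^{2-\alpha}\le CK\,\frac Nb\Big(\frac dN\Big)^{2-2/\alpha}\le CKm\,r_b^2 .
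\]

\emph{Passing from $S$ to $\cA(Z)$.} A retained $G$ has norm at most $\vartheta b\le b$. For unit $u$,
\[
\E\big[(\|Gu\|_2^2+\|G^Tu\|_2^2)\mathbf 1\{\|G\|_2\le b\}\big]\le b^{2-\alpha}\,\E\big[\|Gu\|_2^\alpha+\|G^Tu\|_2^\alpha\big]\le Cb^{2-\alpha}d^{\alpha/2}.
\]
Thus \eqref{eq:ben} applies to $S-\E S$ with $\beta=2\vartheta$ and $v=Cb^{1-\alpha}d^{\alpha/2}$.

On $\mathcal G$ we have $\|\E S-\widehat\Sigma Z\|_2\le Cr_b+2\kappa\le c_0/32$. Hence $\cA(Z)\ne S$ requires $\|S-\E S\|_2\ge t:=c_0/32$. By \eqref{eq:small}, $ev/(\beta t)\le n^{-\delta_1}$, and by the choice of $\vartheta$, $t/\beta=(p+3)/\delta_1$. The first bound in \eqref{eq:ben} gives
\[
\PP(\cA(Z)\ne S)\le2dn^{-p-3}\le n^{-p-1}.
\]
Since $\|\cA(Z)-S\|_F\le Cn$, this difference has $L^2$ norm at most $Cn^{(1-p)/2}\le Cr$. The three moment bounds follow. Finally, $\|\Omega\|_2\le c_0/16+2\kappa\le c_0/8$ by the definition of $\cA$.
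\end{proof}

\subsection{\textbf{Proof of Lemma \ref{lem:M}}}
\begin{proof}
For large $n_0$, the block size satisfies $b\ge n/\log^3n$ and $b\ge cn'$. On $\mathcal G$, the eigengap of $\widehat\Sigma$ is at least $1/2$, and $\|P_0-P\|_2\le3\kappa$ by \eqref{eq:dk}.

We have $\|\cL_1(A)\|\le\|A\|$ and $\|\cL_2(A)\|\le2\|A\|$. To see the latter in spectral norm, write $\widehat\Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2)$ in its eigenbasis. Then $\cL_2(A)_{21}=\int_0^\infty e^{t\Lambda_2}A_{21}e^{-t\Lambda_1}\,dt$, and the other block has a similar representation. Also, $\cL_2(A)$ has rank at most $2K$ and is symmetric when $A$ is antisymmetric. In particular, all the estimates are symmetric.

For symmetric $H$, a blockwise computation gives
\[
H+\cL_1(2P_0\circ H-H)+\cL_2(\widehat\Sigma H-H\widehat\Sigma)=0 .
\]
Indeed, the second term cancels the diagonal blocks of $H$ and the third cancels the off-diagonal blocks. In \eqref{eq:newton}, write $H_i=U_i-P$, $H=Z-P$ and $\Omega=\cA(Z)-\Sigma Z$. Since $P^2=P$ and $\Sigma P=P\Sigma$, the error $H'$ of the new estimate is
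\begin{equation}\label{eq:rec}
\begin{split}
H'={}&\cL_1\big(2(P-P_0)\circ H+H_1\circ H_2\big)\\
&+\cL_2\big((\Sigma-\widehat\Sigma)H-H(\Sigma-\widehat\Sigma)\big)+\cL_2(\Omega-\Omega^T).
\end{split}
\end{equation}
Therefore
\begin{equation}\label{eq:recn}
\|H'\|\le10\kappa\|H\|+\|H_1\|_2\|H_2\|+\|\cL_2(\Omega-\Omega^T)\| .
\end{equation}
We may assume that $3\kappa\le c_0$, so that $10\kappa+c_0\le1/2$.

\emph{Almost sure bounds.} We claim that at every depth the error has spectral norm at most $c_0$ and Frobenius norm at most $c_0\sqrt{2K}$. This holds at depth $0$. If it holds for $U_1$ and $U_2$, then Lemma \ref{lem:clip} applies conditionally on $Z$. The last term of \eqref{eq:recn} is then at most $c_0/2$ in spectral norm. By the rank bound, it is at most $c_0\sqrt{2K}/2$ in Frobenius norm. The claim follows by induction.

\emph{Second moment.} Let $v_j$ be the root mean square Frobenius error at depth $j$. By \eqref{eq:recn} and Lemma \ref{lem:clip},
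\[
v_1\le C\sqrt K\kappa^2+C\sqrt{Km}\,r_b,\qquad v_{j+1}\le v_j/2+C\sqrt{Km}\,r_b .
\]
For large $n_0$ we have $\kappa^2\le(d/n)^{1-1/\alpha}\le\sqrt m\,r$. Hence $v_J\le C\sqrt{Km}\,r_b$.

\emph{Bias.} Let $B_j$ be the expected error at depth $j$. Given the pilot, $H_1$ and $H_2$ are independent, so $\E(H_1\circ H_2)=B_j^2$. Taking expectations in \eqref{eq:rec} gives
\[
\|B_{j+1}\|\le(10\kappa+\|B_j\|_2)\|B_j\|+4\|\E\Omega\| .
\]
The factor in parentheses is at most $1/2$. The spectral version of the inequality thus gives $\|B_j\|_2\le3\kappa+Cr_b$ for all $j$. By \eqref{eq:small}, the factor is then at most $n^{-\delta_1}$. Iterating the Frobenius version $J$ times yields
\[
\|B_J\|_F\le n^{-p}\sqrt K+C\sqrt Kr_b\le C\sqrt Kr_b .
\]
Finally, $r_b\le C(n/n')^pr$.
\end{proof}

\subsection{\textbf{Proof of Lemma \ref{lem:round}}}
\begin{proof}
We show by induction, in both norms simultaneously, that
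\begin{equation}\label{eq:ind}
\|D_j\|\le2^{-j}\|Y_0-P\|,\qquad\|\Pi_j-P\|\le(4-2^{1-j})\|Y_0-P\| .
\end{equation}
The case $j=0$ follows from \eqref{eq:near}. Suppose that \eqref{eq:ind} holds for $j-1$, and abbreviate $\Pi=\Pi_{j-1}$ and $D=D_{j-1}$. Since $\Pi$ is a spectral projector of $Y_{j-1}$, it commutes with $D$. Thus $(I-\Pi)D\Pi=0$, and
\[
(I-M_j)DM_j'=(\Pi-M_j)DM_j'+(I-\Pi)D(M_j'-\Pi).
\]
Both $M_j$ and $M_j'$ are within $5c_0$ of $\Pi$ in spectral norm. It follows that
\[
\|Y_j-\Pi\|\le10c_0(2+c_0)\|D\|\le\|D\|/2 .
\]
By \eqref{eq:near}, $\|D_j\|\le\|D\|/2$, and so $\|\Pi_j-\Pi\|\le\|D\|$. This proves \eqref{eq:ind} and the first assertion.

Now condition on everything before step $j$. By independence, the conditional mean of $(I-M_j)DM_j'$ is
\[
(I-\E M_j)D\,\E M_j'=(I-P)DP+(P-\E M_j)D\,\E M_j'+(I-P)D(\E M_j'-P).
\]
Hence the conditional mean of $Y_j$ is within $5\gamma_j\|D\|_2\le2^{-j}\gamma_j$ of $\Pi-T(D)$ in Frobenius norm. The map $T$ is an orthogonal projection for the Frobenius inner product, so
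\[
T(\Pi-T(D))=T(\Pi-D)=T(Y_{j-1}).
\]
Therefore $\|T(\E Y_j)-T(\E Y_{j-1})\|_F\le2^{-j}\gamma_j$. To finish, sum over $j$ and use $T(P)=0$, $\Pi_L=Y_L+D_L$ and $\|D_L\|_F\le2^{-L}\sqrt d$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:up}}}
\begin{proof}
Fix a server and condition on a pilot in $\mathcal G$. By Lemma \ref{lem:M}, Lemma \ref{lem:round} applies with $\gamma_j=Cj^{2p}\sqrt Kr$. We have $\sum_j2^{-j}j^{2p}\le C$ and $2^{-L}\sqrt d\le n^{1/2-p}\le r$. The event $\mathcal G^c$ has probability at most $n^{-p}\le r^2$. Any two projectors differ by at most $1$ in spectral norm and $\sqrt{2K}$ in Frobenius norm. Unconditionally, therefore,
\[
\|\E\Pi^{(\ell)}-P\|_2\le4c_0+n^{-p}\le\tfrac14,\qquad\|T(\E\Pi^{(\ell)})\|_F\le C\sqrt Kr,
\]
and $\E\|\Pi^{(\ell)}-P\|_F^2\le CKm\,r^2$. The first two bounds pass to $\Sigma^*$ by averaging.

Let $\Sigma^\circ=\Sigma^*-T(\Sigma^*)$. This matrix commutes with $P$. Since $\Sigma^\circ-P$ is the block diagonal part of $\Sigma^*-P$, its spectral norm is at most $1/4$. Hence $\Top(\Sigma^\circ)=P$, with eigengap at least $1/2$. By \eqref{eq:dk},
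\begin{equation}\label{eq:final}
\|\widetilde P-P\|_F\le6\|\widetilde\Sigma-\Sigma^*\|_F+6\|T(\Sigma^*)\|_F .
\end{equation}
Independence of the servers gives
\[
\E\|\widetilde\Sigma-\Sigma^*\|_F^2\le m^{-2}\sum_\ell\E\|\Pi^{(\ell)}-P\|_F^2\le CKr^2 ,
\]
which proves the theorem.

The summands of $\widetilde\Sigma-\Sigma^*$ have Frobenius norm at most $\sqrt{2K}/m$. Bernstein's inequality in Hilbert space (Pinelis (1994)\cite{pinelis}) bounds the $\psi_1$ norm of such a sum by a constant times its $L^2$ norm plus the bound on its summands. By \eqref{eq:final}, the error thus has $\psi_1$ norm at most $C\sqrt K(r+1/m)$. If $p\ge4$ and $m\ge n/d$, then $1/m\le\sqrt{d/N}\le r$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:exact}}}
\begin{proof}
By Theorem \ref{thm:up}, Algorithm \ref{alg} is regular and has risk at most $C\sqrt Kr$. The first term of $r$ is at least the second exactly when $m\le m^*$. In that case the first term of Theorem \ref{thm:low}, which applies to every estimator, gives the lower bound.

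If $m>m^*$, then $m\ge(n/d)^{p/2-1}\ge d^{\delta(p/2-1)}$, so $de^{-m/150}\le C/m$. By Lemma \ref{lem:infl}, every regular scheme has influence at most $C/m$. Theorem \ref{thm:low} then gives the lower bound $c\sqrt Kr$.

For the pooled rate, apply Theorem \ref{thm:up} to one server holding all $N$ observations. The first term of $r$ dominates in that case, and Theorem \ref{thm:low} matches it. Finally, for general $m$ the ratio of the second term of $r$ to the first is $(m/m^*)^{1-1/\alpha}$. It is bounded if and only if $m\lesssim m^*$.
\end{proof}

\end{document}
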